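# Procrastination with One Checkpoint: A Short Proof of the Runtime Guarantee for Structured Procrastination

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured Procrastination is an anytime algorithm configuration procedure whose main guarantee bounds the time needed to find an approximately optimal configuration. We give a short, complete proof of this guarantee, with the original constant and a slightly sharper dependence on the problem. The proof uses one supermartingale argument for the best configuration and examines each bad configuration at a single sample size. One detail of the procedure must first be corrected: its original description gives two different rules for placing fresh instances in a queue, and we show that the guarantee is false under both.

## 1 Introduction

Worst-case guarantees for general-purpose algorithm configuration began with the *Structured Procrastination* procedure of Kleinberg, Leyton-Brown and Lucier [2017]. Their main result (Theorem 4.4) concerns $n$ configurations, the best of which has mean runtime $\mathrm{OPT}$. It asserts that the procedure finds an $(\epsilon,\delta)$-optimal configuration in time $\tilde O(n\epsilon^{-2}\delta^{-1}\mathrm{OPT})$ without being told $\delta$, and sooner if many configurations are clearly bad. The argument rests on a lemma, whose proof is sketched, saying that every configuration's runtime estimate is accurate from both sides at all times.

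We show that such accuracy is unnecessary. The procedure always runs the configuration with the lowest estimate, so two one-sided statements about a fixed level $m$, slightly above $\mathrm{OPT}$, suffice. First, the estimate of the best configuration never exceeds $m$. Second, each bad configuration has a *checkpoint* $K$ such that its estimate exceeds $m$ when instance $K+1$ comes up. That instance is therefore never run. We need no statistical control of a bad configuration at any other moment.

Later work obtained related guarantees, stronger in several respects, by designing new procedures. LeapsAndBounds [Weisz *et al.*, 2018] is analyzed in ten lemmas, using an empirical Bernstein inequality, a variance estimate, and an induction over phases. CapsAndRuns [Weisz *et al.*, 2019] estimates a cap for each configuration and then holds a Bernstein race. Both take $\delta$ as input. Structured Procrastination with Confidence [Kleinberg *et al.*, 2019] is anytime and has a configuration-by-configuration bound, but controls entire empirical distribution functions through an inequality from empirical process theory. Our proof needs only Ville's inequality and the lower-tail Chernoff bound. It has no phases, variance estimates, or union bound over sample sizes.

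We depart from the original statement in one respect. Its pseudocode puts a fresh instance at the head of the queue with the current captime, while its prose puts the instance at the tail with the captime of the preceding entry. Neither version satisfies the theorem, whatever the leading constant. We use the current captime, as in the pseudocode, and serve entries of equal captime in order of arrival, as in the prose. The queue lengths, selection rule and output rule are unchanged.

Several ingredients are borrowed. The accounting for repeated runs and the final counting argument follow Kleinberg *et al.* [2017]. Pairing a count of long runs with a capped mean, at a cap of order $\mathrm{OPT}/\delta$, appears in Weisz *et al.* [2018]. Our queue order brings old instances up to the current captime before trying new ones, much as Utilitarian Procrastination does [Graham *et al.*, 2023]. Our supermartingale is a standard betting product [Waudby-Smith and Ramdas, 2024]. The principle behind its use, that a sum which is large compared with its terms has small relative error, underlies the stopping rule of Dagum *et al.* [2000].

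Section 2 fixes notation. Section 3 presents the procedure and the proof, leaving one numerical calculation to Section 4. Section 5 gives the two counterexamples.

## 2 Problem Statement

There is a set $N$ of $n$ configurations and a distribution $\Gamma$ over instances. Configuration $i$ needs time $R(i,j)\in[\kappa_0,\bar\kappa]$ on instance $j$, where $\kappa_0>0$ and $\bar\kappa=2^\beta\kappa_0$ for an integer $\beta\ge1$. A run with captime $\theta$ costs $\min\{R(i,j),\theta\}$, and *times out* if $R(i,j)>\theta$. Elapsed time means the total cost of all runs. Write
$$R_\theta(i)=\mathrm E_{j\sim\Gamma}\min\{R(i,j),\theta\},\qquad R(i)=R_{\bar\kappa}(i),\qquad \mathrm{OPT}=\min_i R(i).$$

**Definition 2.1** *We call $i$* $(\epsilon,\delta)$-optimal *if some $\theta$ satisfies both $R_\theta(i)\le(1+\epsilon)\mathrm{OPT}$ and $\Pr_j(R(i,j)>\theta)\le\delta$.*

If $R(i)>(1+\epsilon)\mathrm{OPT}$, continuity provides a threshold $\tau_i$ with $R_{\tau_i}(i)=(1+\epsilon)\mathrm{OPT}$, and we set
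$$p_i=\Pr_j\big(R(i,j)>\tau_i\big).$$
Otherwise we set $p_i=0$. In either case, $p_i\le\delta$ implies that $i$ is $(\epsilon,\delta)$-optimal.

The original bound uses $\delta(i)=\Pr_j(R(i,j)\ge\theta(i))$, where $\theta(i)$ is the least threshold of the form $2^a\kappa_0$ with $R_{\theta(i)}(i)>(1+\epsilon)\mathrm{OPT}$; we read $\delta(i)$ as $0$ if there is none. Since $\theta(i)>\tau_i$, we have $\delta(i)\le p_i$. Using $p_i$ in place of $\delta(i)$ therefore only strengthens the theorem.

Fix a precision $\epsilon\in(0,\frac13)$, a failure probability $\zeta\in(0,1)$, and $\delta\in(0,1)$; for $\delta\ge 1$ every configuration qualifies. Like Kleinberg *et al.* [2017], who do so just before their inequality (4), we assume $\zeta<\beta n/600$. This affects only the leading constant (see Section 4). Put
$$L=\ln\frac{3\beta n}{\zeta},\qquad \Lambda=\ln\frac{3\beta n}{\zeta\delta\epsilon^2},\qquad q(k)=\frac{12}{\epsilon^2}\,(L+2\ln k).$$

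The proof uses two classical inequalities.

- **Ville** [Ville, 1939; Howard *et al.*, 2020]. If $(Z_k)$ is a nonnegative supermartingale with $Z_0=1$, then $\Pr(\exists k: Z_k\ge a)\le1/a$ for all $a>0$.
- **Chernoff** [McDiarmid, 1998]. If $W$ is a sum of independent $[0,1]$-valued variables and $0<\eta<1$, then $\Pr(W\le(1-\eta)\mathrm EW)\le e^{-\eta^2\mathrm EW/2}$.

## 3 The Case of Few Configurations

Let $j_1,j_2,\ldots$ be independent samples from $\Gamma$. At any moment, configuration $i$ has tried $k_i$ of them, and $R_{i\ell}$ records the cost of its latest run on $j_\ell$. Let $S_i=\sum_{\ell\le k_i}R_{i\ell}$. The *estimate* of $i$ is $S_i/k_i$, or $0$ if $k_i=0$.

> **Algorithm 1: Structured Procrastination, with corrected queue order**
>
> For each $i$, set $k_i:=0$ and $Q_i:=\{(\ell,\kappa_0):1\le\ell\le\lceil q(1)\rceil\}$.
>
> Repeat until interrupted:
> 1. Choose a configuration $i$ with the smallest estimate.
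> 2. Remove from $Q_i$ the entry $(\ell,\theta)$ with the smallest $\theta$, breaking ties by smallest $\ell$.
> 3. If $i$ has never tried $j_\ell$ (the entry is *fresh*), increase $k_i$ by one.
> 4. Run $i$ on $j_\ell$ with captime $\theta$ and record the cost in $R_{i\ell}$. On a timeout, add $(\ell,2\theta)$ to $Q_i$.
> 5. While $|Q_i|<q(k_i)$, add $(\ell',\theta)$, where $\ell'$ is the least index that has never been in $Q_i$.
>
> Return a configuration with the largest $S_i$.

The tie-breaking in step 2 is our only change to the search. As in the original pseudocode, an interruption takes effect at the end of an iteration.

The captimes of a configuration's runs never decrease, and they lie in $\{\kappa_0,2\kappa_0,\ldots,\bar\kappa\}$. Instances are first tried in order of index, and recorded values never decrease. Once $k_i\ge1$, the queue has exactly $\lceil q(k_i)\rceil$ entries between iterations.

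Let $q_0$ be the least positive integer with $q_0\ge q(q_0)$. We begin with three deterministic observations.

**Lemma 3.1** *Fix $i$ and write $X_\ell=R(i,j_\ell)$ and $k=k_i$. Between iterations, the following hold.*

*(a) If the latest run of $i$ had captime $\theta>\kappa_0$, then $R_{i\ell}\le\min\{X_\ell,\theta\}$ for all $\ell\le k$, and at least $q_0$ of the values $R_{i\ell}$ are $\theta/2$ or more.*

*(b) If $k\ge1$ and the next entry of $Q_i$ is $(k+1,\theta)$, then $S_i=\sum_{\ell\le k}\min\{X_\ell,\theta\}$, and fewer than $q(k)$ of $X_1,\ldots,X_k$ exceed $\theta$.*

*(c) The time spent on $i$ is at most $3S_i$.*

**Proof:** (a) The first claim holds because captimes never decrease. Just before the first run with captime $\theta$, the queue held only instances that had timed out at $\theta/2$, since a fresh entry would have had a smaller captime and gone first. If there were $d$ of them, out of $k'$ instances tried, then $d\ge q(k')\ge q(d)$. Hence $d\ge q_0$.

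(b) No run so far has had captime above $\theta$, so each finished instance has $R_{i\ell}=X_\ell\le\theta$. Each unfinished instance $\ell\le k$ is queued with captime above $\theta$, as it would otherwise precede $(k+1,\theta)$. It therefore has $R_{i\ell}=\theta<X_\ell$. These instances share the queue with $k+1$, so there are at most $\lceil q(k)\rceil-1<q(k)$ of them.

(c) The runs on $j_\ell$ before the latest one have doubling costs, each at most $R_{i\ell}$. Together they cost at most $2R_{i\ell}$. ∎

The level that separates the best configuration from the bad ones is
$$m=\frac{\mathrm{OPT}}{1-g},\qquad\text{where}\quad g=\frac32\sqrt{\frac{L}{q_0}}<0.435\,\epsilon .$$
The inequality follows from $q_0\ge12L/\epsilon^2$.

**Lemma 3.2** *Let $R(i)=\mathrm{OPT}$. With probability at least $1-\beta e^{-L}$, the estimate of $i$ never exceeds $m$.*

**Proof:** Let $x=4g/3$, so that $x^2/4=L/q_0$. For each of the $\beta$ captimes $\theta>\kappa_0$, consider
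$$Z_k=\prod_{\ell\le k}\Big(1+\frac{xX_\ell}{\theta}\Big)e^{-x\,\mathrm{OPT}/\theta}.$$
The factors are independent and nonnegative, and have mean at most $1$ because $1+t\le e^t$. By Ville's inequality, with probability at least $1-\beta e^{-L}$ we have $\ln Z_k<L$ for all $k$ and all these $\theta$. Assume this happens.

Until a captime above $\kappa_0$ is used, the estimate is at most $\kappa_0\le m$. Now suppose the latest captime is $\theta>\kappa_0$. For $y\in[0,1]$,
$$\ln(1+xy)\ \ge\ xy-\frac{x^2y^2}{2}\ =\ (1-g)xy+\frac{L}{q_0}\,y(3-2y).$$
The quantity $y(3-2y)$ is nonnegative on $[0,1]$ and at least $1$ on $[\frac12,1]$. Summing over $y=R_{i\ell}/\theta$ and using Lemma 3.1(a) gives
$$L\ >\ \ln Z_{k_i}\ \ge\ \frac x\theta\Big((1-g)S_i-k_i\,\mathrm{OPT}\Big)+L .$$
Thus $S_i/k_i<m$. ∎

We place the checkpoint of a bad configuration where it can expect to have met $H$ instances with runtime above $\tau_i$. Any sufficiently large constant multiple of $\Lambda/\epsilon^2$ would serve as $H$. Section 4 checks that a value near $30\Lambda/\epsilon^2$, together with $\eta=\sqrt{2L/H}$, satisfies
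$$\eta<0.27\,\epsilon,\qquad (1-\eta)H\ \ge\ q\Big(\frac{H+1}{\delta}\Big),\tag{1}$$
$$B:=\frac{(H+1)\,m}{1-2/q_0}\ <\ \frac{104}{3}\cdot\frac{\Lambda}{\epsilon^2}\,\mathrm{OPT}.\tag{2}$$
Since $(1-g)(1-\eta)\ge1-\frac34\epsilon\ge1/(1+\epsilon)$, we also have
$$(1-\eta)(1+\epsilon)\,\mathrm{OPT}\ \ge\ m.\tag{3}$$

**Lemma 3.3** *Let $p_i>\delta$ and $K_i=\lceil H/p_i\rceil$. With probability at least $1-2e^{-L}$, the estimate of $i$ exceeds $m$ whenever its next entry is the fresh instance $K_i+1$.*

**Proof:** Write $K=K_i$ and $\tau=\tau_i$, and note that $K\le(H+1)/p_i<(H+1)/\delta$. The sums
$$U=\sum_{\ell\le K}\mathbf 1[X_\ell>\tau],\qquad V=\sum_{\ell\le K}\frac{\min\{X_\ell,\tau\}}{\tau}$$
satisfy $\mathrm EV\ge\mathrm EU=Kp_i\ge H$. By the Chernoff bound, with probability at least $1-2e^{-L}$ each exceeds $1-\eta$ times its mean. By (1) and (3), we then have $U>q(K)$ and $\tau V>Km$.

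Suppose the next entry is the fresh entry $(K+1,\theta)$. By Lemma 3.1(b), fewer than $q(K)$ of $X_1,\ldots,X_K$ exceed $\theta$, whereas more than $q(K)$ exceed $\tau$. So $\theta>\tau$, and the same lemma gives $S_i\ge\tau V>Km$. ∎

The guarantee follows. We read $1/0$ as $\infty$.

**Theorem 3.4** *With probability at least $1-\zeta$, Algorithm 1 returns an $(\epsilon,\delta)$-optimal configuration whenever it is stopped at a time*
$$T\ \ge\ \frac{104}{\epsilon^2}\,\ln\Big(\frac{3\beta n}{\zeta\delta\epsilon^2}\Big)\sum_{i\in N}\min\Big\{\frac1\delta,\frac1{p_i}\Big\}\,\mathrm{OPT}.$$
*In particular, this holds with $\delta(i)$ in place of $p_i$.*

**Proof:** Apply Lemma 3.2 to one optimal configuration and Lemma 3.3 to every $i$ with $p_i>\delta$. The total failure probability is at most $(\beta+2n)e^{-L}\le\zeta$. Assume there is no failure. Then step 1 never chooses a configuration whose estimate exceeds $m$.

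Let $p_i>\delta$. Instance $K_i+1$ is never run, so $k_i\le K_i$ always. If $i$ has used no captime above $\kappa_0$, then $S_i\le K_i\kappa_0\le K_im$. Otherwise, $S_i$ was at most $K_im$ when $i$ was last chosen. That run added at most its captime $\theta$, and $\theta\le2S_i/q_0$ by Lemma 3.1(a). In both cases,
$$S_i\ \le\ \frac{K_im}{1-2/q_0}\ \le\ \frac{B}{p_i}.$$

Suppose the returned configuration $i^*$ is not $(\epsilon,\delta)$-optimal. Then $p_{i^*}>\delta$, so every $i$ has $S_i\le S_{i^*}\le B/\delta$. Hence $S_i\le B\min\{1/\delta,1/p_i\}$ for every $i$. Lemma 3.1(c) now gives
$$T\le3B\sum_{i\in N}\min\Big\{\frac1\delta,\frac1{p_i}\Big\},$$
which by (2) contradicts the hypothesis on $T$. ∎

## 4 Choice of Constants

It remains to verify (1) and (2), which involves only arithmetic. Take $H=c\Lambda/\epsilon^2$, with $c=31.4$ if $L<9$ and $c=29.5$ if $L\ge9$. The case distinction serves only to reach the constant $104$.

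Our assumptions give $L>\ln1800>7.49$ and $\Lambda>L+\ln9>9.68$. Hence $H+1\le(c+0.02)\Lambda/\epsilon^2$ and $\eta\le\epsilon\sqrt{2/c}<0.27\epsilon$.

For the second part of (1), use $(H+1)/\delta\le32\Lambda e^{\Lambda-L}$ and the tangent-line bound $\ln(32\Lambda)\le4.77+\Lambda/10$ to get
$$\epsilon^2\,q\Big(\frac{H+1}\delta\Big)\le12\big(2\Lambda-L+2\ln(32\Lambda)\big)\le26.4\Lambda-12L+114.5 .$$
On the other side,
$$\epsilon^2(1-\eta)H=c\Lambda-\epsilon\sqrt{2cL\Lambda}\ \ge\ c\Lambda-\tfrac43(L+\Lambda).$$
It therefore suffices that $(c-27.74)\Lambda+10.66L\ge114.5$. The left side exceeds $115$ in both cases: use $L>7.49$ and $\Lambda>9.68$ in the first, and $L\ge9$ and $\Lambda>11$ in the second.

For (2), repeated substitution in $q_0\ge108(7.49+2\ln q_0)$ gives $q_0>800$, then $q_0>2250$, then $q_0>2450$. Thus $g<0.091$ in the first case, while $g<0.145$ in the second. In both, $(c+0.02)/(1-g)<34.6$. Finally, $3\cdot34.6/(1-2/2450)<104$.

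Without the assumption $\zeta<\beta n/600$, Theorem 3.4 holds with $250$ in place of $104$. We still have $L>1.09$, $\Lambda>3.29$ and $q_0>1000$. Taking $c=70$ gives $H+1\le70.04\Lambda/\epsilon^2$ and $\eta<0.17\epsilon$. Since $\ln(71\Lambda)\le1.7\Lambda$, we get $q((H+1)/\delta)\le65\Lambda/\epsilon^2\le(1-\eta)H$. The leading constant is then at most $3\cdot70.04/(0.855\cdot0.998)<250$.

## 5 Necessity of the Correction

This section, which the proof above does not use, shows that neither original insertion rule supports the theorem. Both examples have $n=2$, $\kappa_0=1$, $\delta=\frac14$ and $\zeta=\frac1{200}$.

Under the rule in the original pseudocode, a stream of fresh instances can keep old ones waiting forever, which biases the estimate downward.

**Theorem 5.1** *Suppose fresh instances enter at the head of the queue with the current captime. There are problems with $\beta=2$ and $\mathrm{OPT}<3$ on which the procedure, stopped at time $T=\epsilon^{-3}$, returns an $(\epsilon,\delta)$-optimal configuration with probability only $O(\epsilon)$ as $\epsilon\to0$.*

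On these problems the original theorem promises success after time $O(\epsilon^{-2}\ln(1/\epsilon))$.

**Proof:** Let $\epsilon$ be small. Configuration 1 always takes time $2+\epsilon$. Configuration 2 takes time $1$ or $3+8\epsilon$ with equal probability. Its mean $2+4\epsilon$ exceeds $(1+\epsilon)(2+\epsilon)$, and any threshold below $3+8\epsilon$ caps at least half its runs, so it is not $(\epsilon,\delta)$-optimal.

At most $T+1$ runs take place, so queue lengths lie between $90\epsilon^{-2}$ and $\bar q=\lceil q(T+1)\rceil=o(T)$. Let $X_\ell=R(2,j_\ell)$. By Kolmogorov's maximal inequality, the probability that one of the first $T+1$ partial sums exceeds its mean by $\epsilon^{-2}$ is at most $(T+1)\mathrm{Var}(X_1)\,\epsilon^4=O(\epsilon)$. We may therefore assume
$$\sum_{\ell\le k}X_\ell\le2k+6\epsilon^{-2}\qquad\text{for all }k\le T+1.\tag{4}$$

We claim that the estimate of configuration 2 stays below $2$. This is clear at captime $1$. At captime $2$, all recorded values are at most $2$, and (4) with $k_2\ge90\epsilon^{-2}$ forces one to be smaller.

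When captime $4$ is first used, the queue consists of at least $90\epsilon^{-2}$ instances that timed out at $2$. From then on, every run finishes and a fresh instance takes its place at the head. All but one of those old instances are thus never run again, and each contributes $2$ to $S_2$ although its runtime exceeds $3$. By (4),
$$S_2\le2k_2+6\epsilon^{-2}-(90\epsilon^{-2}-1)<2k_2,$$
which proves the claim.

The estimate of configuration 1 equals $2$ when it is ready for captime $4$, so it never receives that captime. It finishes nothing, has $S_1\le2\bar q$, and uses time at most $3\bar q$. Configuration 2 uses the remaining time, at most $7$ per instance, and has tried all but at most $\bar q$ of its first $k_2$ instances. Hence $S_2\ge(T-3\bar q)/7-\bar q>S_1$, and configuration 2 is returned. ∎

Under the rule in the original prose, a single slow instance can drive up its own captime and spoil the estimate of the best configuration.

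**Theorem 5.2** *Suppose fresh instances enter at the tail of the queue with the captime of the preceding entry. For every $\epsilon\in(0,\frac13)$ there is a problem on which, with probability above $0.04$, the output fails to be $(\epsilon,\delta)$-optimal at all sufficiently late times.*

**Proof:** Let $\beta$ be large. Configuration 1 takes time $\bar\kappa$ with probability $1/\bar\kappa$ and time $1$ otherwise, so $\mathrm{OPT}<2$. Configuration 2 always takes time $8$ and is not $(\epsilon,\delta)$-optimal.

With probability tending to $1-e^{-1/20}>0.04$, one of the first $\bar\kappa/20$ instances is slow for configuration 1. While $k_1\le\bar\kappa/10$, the queue has length $O(\beta)$ and is served in order of arrival. The slow instance needs at most $\beta+1$ attempts, so it would finish within $O(\beta^2)<\bar\kappa/20$ runs of configuration 1 after its first attempt. The estimate of configuration 1 would then be at least $10$, while that of configuration 2 never exceeds $8$.

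Thus $k_1\le\bar\kappa/10$ and $S_1\le\bar\kappa^2/10$ forever. Meanwhile $S_2$ grows without bound, so configuration 2 is eventually always returned. ∎

## 6 Conclusions

Once entries of equal captime are served in order, the guarantee for Structured Procrastination follows from a ceiling on the best configuration's estimate and one checkpoint for each bad configuration. The queue supports both steps. It must fill with slow instances before the captime doubles, which keeps any single run from distorting an estimate. Its limited length also forces the captime up when slow instances are common.

We have treated only finite sets of configurations. It would be interesting to know whether checkpoints can likewise shorten the analysis of procedures that adapt to $\epsilon$ or sample from an infinite pool.

## References

[Dagum *et al.*, 2000] P. Dagum, R. Karp, M. Luby, and S. Ross. An optimal algorithm for Monte Carlo estimation. *SIAM Journal on Computing*, 29(5):1484–1496, 2000.

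[Graham *et al.*, 2023] D. R. Graham, K. Leyton-Brown, and T. Roughgarden. Utilitarian algorithm configuration. In *Advances in Neural Information Processing Systems (NeurIPS)*, 2023. arXiv:2310.20401.

[Howard *et al.*, 2020] S. R. Howard, A. Ramdas, J. McAuliffe, and J. Sekhon. Time-uniform Chernoff bounds via nonnegative supermartingales. *Probability Surveys*, 17:257–317, 2020.

[Kleinberg *et al.*, 2017] R. Kleinberg, K. Leyton-Brown, and B. Lucier. Efficiency through procrastination: Approximately optimal algorithm configuration with runtime guarantees. In *International Joint Conference on Artificial Intelligence (IJCAI)*, 2017.

[Kleinberg *et al.*, 2019] R. Kleinberg, K. Leyton-Brown, B. Lucier, and D. Graham. Procrastinating with confidence: Near-optimal, anytime, adaptive algorithm configuration. In *Advances in Neural Information Processing Systems (NeurIPS)*, 2019. arXiv:1902.05454.

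[McDiarmid, 1998] C. McDiarmid. Concentration. In *Probabilistic Methods for Algorithmic Discrete Mathematics*, pages 195–248. Springer, 1998.

[Ville, 1939] J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

[Waudby-Smith and Ramdas, 2024] I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society, Series B*, 86(1):1–27, 2024.

[Weisz *et al.*, 2018] G. Weisz, A. György, and C. Szepesvári. LeapsAndBounds: A method for approximately optimal algorithm configuration. In *International Conference on Machine Learning (ICML)*, 2018. arXiv:1807.00755.

[Weisz *et al.*, 2019] G. Weisz, A. György, and C. Szepesvári. CapsAndRuns: An improved method for approximately optimal algorithm configuration. In *International Conference on Machine Learning (ICML)*, pages 6707–6715, 2019.
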